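\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Conditioning of maximal entropy for matrix completion and sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership in a moment body of $n$-by-$n$ matrices can be tested by minimizing a log-partition function. After pre-conditioning, Henrion bounds its condition number by $\frac12n^{1+\sqrt2/\delta}$, where $\delta$ is the distance from the interior target to the boundary. We study how far this bound can be improved in his two applications, measuring strong convexity at the minimizer and taking the worst target as $\delta\to0$. For positive semidefinite completion on a fixed pattern containing the diagonal, exactly three orders occur: $1/\delta$ for disjoint unions of cliques, $1/\delta^2$ for all other chordal graphs, and $\exp\Theta(1/\delta)$ for all non-chordal graphs. In an explicit example with constant diagonal, hiding one entry raises the condition number from $O(n^2\log n)$ to $n^{\Omega(n)}$. For sums of squares of forms, in a basis orthonormal on the sphere, the condition number is polynomial in $1/\delta$ exactly for binary forms and quadratic forms. In every other case it is at least $\exp\Omega(1/\sqrt\delta)$, and it is $\exp\Theta(1/\delta)$ from four variables on. The same classification decides when Henrion's gradient method reaches residual $\epsilon$ in a number of iterations polynomial in $1/\delta$ and $\log(1/\epsilon)$.
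\end{abstract}

\section{Introduction}

The maximum entropy principle turns a semidefinite feasibility problem with a trace constraint into the unconstrained minimization of a smooth convex function. Henrion \cite{h25} analyzed this approach for moment bodies, the linear images of the set of density matrices. Once the data are centered and orthonormalized, the dual function is $\frac12$-smooth. On the initial sublevel set its strong convexity modulus is at least $n^{-1-\sqrt2/\delta}$, where the margin $\delta$ is the distance from the target to the boundary.

Two structured problems motivate that work: positive semidefinite matrix completion, which supplies its largest experiments, and sums of squares (SOS), for which its conclusion asks for specific curvature estimates. In both problems the margin is $O(1/n)$, so the general bound is never smaller than $n^{\Omega(n)}$. Yet the completion experiments of \cite{h25} run quickly with $n$ in the thousands. One may therefore hope that structure removes the exponential.

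We determine when it does. Let $\kappa(\delta)$ be the smoothness constant $\frac12$ divided by the smallest Hessian eigenvalue at the minimizer, for the worst target of margin at least $\delta$. For completion we assume, as in \cite{h25}, that the whole diagonal is revealed. For SOS we use a basis orthonormal for the uniform measure on the sphere. For a fixed pattern or a fixed space of forms, we obtain the following orders as $\delta\to0$.
\[
\begin{array}{ll}
\toprule
\text{problem} & \kappa(\delta)\\
\midrule
\text{completion, disjoint union of cliques} & \Theta(1/\delta)\\
\text{completion, any other chordal graph} & \Theta(1/\delta^2)\\
\text{completion, any non-chordal graph} & \exp\Theta(1/\delta)\\
\midrule
\text{SOS, quadratic forms} & \Theta(1/\delta)\\
\text{SOS, two variables} & O(1/\delta^{11}),\text{ uniformly in the degree}\\
\text{SOS, three variables, degree}\ge4 & \text{at least }\exp\Omega(1/\sqrt\delta)\\
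\text{SOS, four or more variables, degree}\ge4 & \exp\Theta(1/\delta)\\
\bottomrule
\end{array}
\]
Thus the exponential dependence on $1/\delta$ is already present for $4$-by-$4$ completion problems. A further example, on the complete bipartite graph $K_{2,n-2}$, has condition number $n^{\Omega(1/\delta)}$ with an absolute constant, so the base $n$ is needed too. The lower bounds concern convergence to the maximum entropy matrix at high accuracy. They do not say that membership is hard to decide.

Strong convexity of quantum log-partition functions has mostly been studied for local Hamiltonians with bounded coefficients \cite{aaks21,gjw24,vol26}. Here the moments are prescribed, and the coefficients can be as large as $1/\delta$. For the size and stability of solutions in the commutative case, see \cite{sv19}. Completions of maximal von Neumann entropy were studied algebraically in \cite{p23} and applied to kernel matrices in \cite{wf26}. We know of no earlier curvature bound in terms of the margin, for either of our two problems, beyond the general one of \cite{h25}.

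Chordality is a familiar dividing line. It characterizes completability from clique conditions \cite{gjsw84} and singularity degree at most one \cite{dpw15,t17}. The closest result to ours is due to Qi \cite{q09}: a pattern is chordal exactly when constraint nondegeneracy holds at every positive semidefinite completion of every partial positive definite matrix. That statement is qualitative and concerns singular completions, whereas the maximum entropy matrix is positive definite. Our task is to find out whether entropy drives this matrix exponentially close to a degenerate one. It can do so on every non-chordal pattern. For binary forms it cannot, although degenerate Gram matrices exist. The examples of order $\exp\Theta(1/\delta)$ exploit the discontinuity of maximum entropy inference, a phenomenon found by Weis and Knauf \cite{wk12}. The estimate for binary forms uses Carleson's corona theorem \cite{c62}.

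\subsection{Outline}

Section~\ref{sec:kappa} defines the condition number and isolates the mechanism that makes it large. Section~\ref{sec:mc} classifies the completion patterns, and Section~\ref{sec:sos} the spaces of forms. Section~\ref{sec:conv} converts the estimates into upper and lower bounds on the number of gradient iterations.

\subsection{Notations}

We write $\S^n$ for the real symmetric matrices of size $n\ge2$ and $\S^n_1$ for those that are positive semidefinite with unit trace. We set $\exp_1K:=\exp K/\tr\exp K$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and vectors carry the Euclidean norm. The entropy of $Y\succeq0$ is $S(Y):=\tr(Y-Y\log Y)-1$, which is the von Neumann entropy if $\tr Y=1$. By concavity,
\begin{equation}\label{concave}
\tr\bigl((-\log X)(Y-X)\bigr)\ge S(Y)-S(X),\qquad X\succ0,\ Y\succeq0.
\end{equation}
The positive constants $c,C$ may change from line to line. Unless they are called absolute, they and the constants in $O,\Omega,\Theta$ may depend on the pattern or the space of forms, but not on the target.

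\section{The condition number}\label{sec:kappa}

Let $V\subset\S^n$ be a subspace of dimension $m+1\ge2$ containing $I$. Let $A_1,\dots,A_m$ be an orthonormal basis of its traceless elements, as returned by the pre-conditioning algorithm of \cite{h25}. Put $A(\by):=\sum_iy_iA_i$ and $\mathcal A(X):=(\tr A_iX)_i$. The moment body is $\mathscr M:=\mathcal A(\S^n_1)$. A \emph{target} is a point $\bb$ in its interior, and its margin is
\begin{equation}\label{margin}
\delta(\bb):=\mathrm{dist}(\bb,\partial\mathscr M)=\min_{\|\bv\|=1}\bigl(\lambda_{\max}(A(\bv))-\bb^T\bv\bigr).
\end{equation}
By \cite[Theorem 1]{h25}, the function
\[
f(\by):=\log\tr\exp A(\by)-\bb^T\by
\]
has a unique minimizer $\by^*$, and $X:=\exp_1A(\by^*)$ is the unique matrix of maximal entropy in $\S^n_1$ with $\mathcal A(X)=\bb$. We call $H:=-\log X$ the Hamiltonian of $\bb$. It satisfies
\[
H\in V,\qquad H\succ0,\qquad \tr(HX)=S(X)\le\log n.
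\]
Conversely, for each $K\in V$, the matrix $\exp_1(-K)$ is the maximum entropy matrix of the target $\mathcal A(\exp_1(-K))$. We study
\[
\boxed{\ \kappa(\bb):=\frac{1/2}{\lambda_{\min}(\nabla^2f(\by^*))},\qquad \kappa_V(\delta):=\sup\{\kappa(\bb):\delta(\bb)\ge\delta\}.\ }
\]
A lower bound on $\kappa(\bb)$ limits the strong convexity modulus on every neighborhood of $\by^*$. In the other direction, Lemmas 7 and 8 of \cite{h25} and their proofs give
\begin{equation}\label{general}
\nabla^2f(\by^*)\succeq\lambda_{\min}(X)I,\qquad
\|H\|\le\Bigl(1+\frac{\sqrt2}{\delta(\bb)}\Bigr)\log n,\qquad
\kappa_V(\delta)\le\tfrac12n^{1+\sqrt2/\delta}.
\end{equation}

\begin{lemma}[Margin]\label{lem:margin}
(i) If $\tr(EX)\ge\sigma\tr E$ for all $E\succeq0$ in $V$, then $\delta(\bb)\ge\sigma$. This holds in particular if $\bb=\mathcal A(Y)$ with $Y\in\S^n_1$ and $Y\succeq\sigma I$.

(ii) If $\bu$ is a unit vector with $\bu\bu^T\in V$, then $\bu^TX\bu$ and $1-\bu^TX\bu$ are at least $\delta(\bb)/\sqrt2$.
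\end{lemma}

\begin{proof}
For a unit vector $\bv$, the quantity minimized in \eqref{margin} is $\tr(EX)$, where $E=\lambda_{\max}(A(\bv))I-A(\bv)\succeq0$. Since $\tr E\ge\|E\|_F\ge1$, we get (i). For (ii), use the directions $\pm(\bu\bu^T-I/n)$, whose norm is $\sqrt{1-1/n}\ge1/\sqrt2$.
\end{proof}

Let $\xi_1,\dots,\xi_n$ be the eigenvalues of $X$. With entries taken in a corresponding orthonormal eigenbasis, the Bogoliubov--Kubo--Mori form is
\[
B(E):=\sum_{i,j}\ell_{ij}E_{ij}^2,\qquad \ell_{ij}:=\int_0^1\xi_i^s\xi_j^{1-s}\,ds.
\]
The Hessian formula of \cite[Lemma 1]{h25} can be written
\begin{equation}\label{hessian}
\bv^T\nabla^2f(\by^*)\bv=\min_{t\in\R}B(A(\bv)-tI).
\end{equation}
From $\xi_j^{-s}\ge1$ and $(1-e^{-a})/a\ge1/(1+a)$ for $a>0$, we obtain
\begin{equation}\label{logmean}
\frac{\xi_j}{1-\log\xi_i}\le\ell_{ij}\le\max(\xi_i,\xi_j),\qquad\text{hence}\qquad B(E)\ge\frac{\tr(EXE)}{1+\|H\|}.
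\end{equation}

We call a target \emph{$\Lambda$-flat} if the range of some nonzero $E\in V$ lies in the sum of the eigenspaces of $H$ with eigenvalues at least $\Lambda$.

\begin{lemma}[Curvature tests]\label{lem:test}
(i) If $B(E)\ge\beta\|E\|_F^2$ for all $E\in V$, with $\beta>0$, then $\kappa(\bb)\le1/(2\beta)$.

(ii) If $E\in V$ is nonzero and singular, then $\kappa(\bb)\ge\|E\|_F^2/(2nB(E))$.

(iii) If $\bb$ is $\Lambda$-flat with $\Lambda>\log n$, then $\kappa(\bb)\ge e^\Lambda/(2n)$.
\end{lemma}

\begin{proof}
Item (i) follows from \eqref{hessian} and $\|A(\bv)-tI\|_F\ge\|\bv\|$. If $E$ is singular, then $(\tr E)^2\le(n-1)\|E\|_F^2$. Its traceless part $A(\bv)$ therefore has $\|\bv\|^2\ge\|E\|_F^2/n$, and \eqref{hessian} gives (ii). In (iii), the matrix $E$ is singular because $\lambda_{\min}(H)\le\log n$, and $B(E)\le e^{-\Lambda}\|E\|_F^2$ by \eqref{logmean}.
\end{proof}

\begin{remark}
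All the spaces $V$ below contain a rank-one projector. In that direction, Lemma~\ref{lem:margin}(ii) and \eqref{general}--\eqref{logmean} show that the curvature is at least $c\,\delta(\bb)^2$. Our exponential lower bounds therefore also hold for the ratio of the extreme Hessian eigenvalues. For fixed $V$, a linear pre-conditioner that does not depend on $\bb$ changes this ratio by a bounded factor only.
\end{remark}

\section{Matrix completion problems}\label{sec:mc}

Let $G$ be a graph on $\{1,\dots,n\}$, and let $V$ consist of the symmetric matrices supported on the diagonal and the edges of $G$. A target prescribes these entries of $X$. We write $\kappa_G$ for $\kappa_V$, and $X_J$ for the principal submatrix of $X$ indexed by $J$.

\subsection{Chordal patterns}

A graph is chordal if it has no induced cycle of length four or more. We use two classical properties of such graphs, see \cite{va15}. First, the maximal cliques can be arranged in a \emph{clique tree}, in which those containing any given vertex form a subtree. Second, if $Y_J\succeq0$ for all cliques $J$, then $Y$ agrees on the diagonal and the edges with a positive semidefinite matrix \cite{gjsw84}. The next proof glues infinitesimal motions along the clique tree, in the manner of rigidity theory.

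\begin{proposition}\label{prop:chordal}
If $G$ is chordal and has a rooted clique tree of height $h\ge0$, then every target satisfies
\[
\boxed{\ \kappa(\bb)\le\frac{(2h+1)^2(1+\log n)}{\delta(\bb)^2}.\ }
\]
\end{proposition}

\begin{proof}
Write $\delta=\delta(\bb)$ and fix $E\in V$ with $\|E\|_F=1$. Let $P:=X^{1/2}$, and let $P^J$ denote the rows of $P$ indexed by $J$, so that $P^J(P^J)^T=X_J$. For a maximal clique $J$, Lemma~\ref{lem:margin}(ii) gives $X_J\succeq(\delta/\sqrt2)I$. The symmetric $n$-by-$n$ matrix
\[
Z^J:=\tfrac12(P^J)^TX_J^{-1}E_JX_J^{-1}P^J
\]
thus satisfies $P^JZ^J(P^J)^T=\frac12E_J$ and $\|Z^J\|\le\tau:=1/(\sqrt2\delta)$.

\medskip\noindent{\bf Gluing.}
We attach a skew-symmetric matrix $\Omega^J$ to each maximal clique, starting with zero at the root. Let $J'$ be a child of $J$. Let $\Pi$ be the orthogonal projector onto the row space of $P^{J\cap J'}$, and let $\Delta:=Z^J-Z^{J'}$. The matrices $E_J$ and $E_{J'}$ agree on $J\cap J'$, so $\Pi\Delta\Pi=0$. Set
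\[
\Omega^{J'}:=\Omega^J+\Pi\Delta-\Delta\Pi.
\]
Then $\Pi(Z^{J'}+\Omega^{J'})=\Pi(Z^J+\Omega^J)$. By the subtree property, there is an $n$-by-$n$ matrix $Q$ whose rows indexed by $J$ are $P^J(Z^J+\Omega^J)$, for every maximal clique $J$. Since $\|\Pi\Delta-\Delta\Pi\|=\|\Pi\Delta(I-\Pi)\|\le2\tau$, we have $\|Z^J+\Omega^J\|\le\omega:=(2h+1)\tau$. Consequently
\begin{equation}\label{motion}
(QP+PQ^T)_J=E_J,\qquad (QQ^T)_J\preceq\omega^2X_J.
\end{equation}

\medskip\noindent{\bf Curvature.}
By \eqref{motion} and the completion theorem, $\omega^2X-QQ^T$ agrees on the pattern with a positive semidefinite matrix. The matrix $I+H$ is positive definite and belongs to $V$, so
\[
\tr\bigl((I+H)QQ^T\bigr)\le\omega^2\tr\bigl((I+H)X\bigr)\le\omega^2(1+\log n).
\]
The identity in \eqref{motion} gives $1=\tr E^2=2\tr(EQP)$. In an eigenbasis of $X$, the Cauchy--Schwarz inequality and \eqref{logmean} yield
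\[
1=4\Bigl(\sum_{i,j}E_{ij}Q_{ij}\sqrt{\xi_j}\Bigr)^2
\le4B(E)\sum_{i,j}Q_{ij}^2\frac{\xi_j}{\ell_{ij}}
\le4B(E)\tr\bigl((I+H)QQ^T\bigr).
\]
Hence $B(E)\ge\delta^2/\bigl(2(2h+1)^2(1+\log n)\bigr)$, and Lemma~\ref{lem:test}(i) applies.
\end{proof}

\subsection{Induced paths and cycles}

One construction provides the matching lower bound for chordal graphs and the exponential lower bound for the others. Let $\Gamma$ be a connected induced subgraph of $G$ with $r\ge3$ vertices, two of which are marked, and let $\mathcal L$ be its Laplacian. Call $\bx\in\R^r$ harmonic if $\mathcal L\bx$ vanishes at the unmarked vertices. The harmonic vectors form a plane. It is spanned by the all-ones vector $\one$ and the harmonic vector $\bt$ with values $1$ and $-1$ at the marked vertices.

For $0<s\le1$, let $D_s$ be diagonal with entries $1$ at the marked vertices and $s$ elsewhere. Define
\[
K_s:=D_s^{-1}\mathcal LD_s^{-1},\qquad X_s:=\exp_1\bigl(-(K_s\oplus0_{n-r})\bigr),\qquad \bb_s:=\mathcal A(X_s).
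\]
The Hamiltonian of $\bb_s$ is $(K_s\oplus0)+(\log z_s)I$, where the normalizing trace satisfies $1\le z_s\le n$.

\begin{lemma}\label{lem:laplace}
The $r-2$ largest eigenvalues of $K_s$ are at least $c/s^2$. If no nonzero matrix $F\succeq0$ with pattern $\Gamma$ satisfies $F\one=F\bt=0$, then $\delta(\bb_s)\ge cs^2$ for all small $s$.
\end{lemma}

\begin{proof}
The submatrix of $\mathcal L$ on the unmarked vertices is positive definite, so the first claim follows from the Courant--Fischer theorem. Testing on the marked coordinates shows likewise that the two smallest eigenvalues $\lambda_1,\lambda_2$ of $K_s$ are at most $\|\mathcal L\|$. Let $\bv_1,\bv_2$ be corresponding orthonormal eigenvectors and put $\bx_j:=D_s^{-1}\bv_j$.

The vectors $\bx_j$ stay bounded as $s\to0$, since $\bx_j^T\mathcal L\bx_j=\lambda_j$, their marked entries lie in $[-1,1]$, and $\Gamma$ is connected. Moreover $\mathcal L\bx_j=\lambda_jD_s^2\bx_j$. Every limit point of $(\bx_1,\bx_2)$ is therefore a pair of harmonic vectors whose restrictions to the marked vertices are orthonormal. Such a pair spans the same plane as $\one,\bt$. By the hypothesis and compactness, for all small $s$,
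\[
\bx_1^TF\bx_1+\bx_2^TF\bx_2\ge c\tr F\qquad\text{for all $F\succeq0$ with pattern $\Gamma$.}
\]
Given $E\succeq0$ in $V$, apply this to $F=D_sE_\Gamma D_s$. We get $\tr(E_\Gamma e^{-K_s})\ge cs^2\tr E_\Gamma$. Outside $\Gamma$ the matrix $X_s$ equals $I/z_s$, so $\tr(EX_s)\ge cs^2\tr E$. Lemma~\ref{lem:margin}(i) concludes.
\end{proof}

\begin{theorem}[classification of patterns]\label{thm:mc}
Fix a graph $G$. As $\delta\to0$,
\[
\boxed{\ \kappa_G(\delta)=\begin{cases}
\Theta(1/\delta)&\text{if $G$ is a disjoint union of cliques,}\\
\Theta(1/\delta^2)&\text{if $G$ is any other chordal graph,}\\
\exp\Theta(1/\delta)&\text{if $G$ is not chordal.}
\end{cases}\ }
\]
In the last case there is a $(c/\delta)$-flat target of margin at least $\delta$, for all small $\delta$.
\end{theorem}

\begin{proof}
{\bf Unions of cliques.} The matrix $X$ is block diagonal, so it has an eigenbasis of vectors $\bu$ with $\bu\bu^T\in V$. Lemma~\ref{lem:margin}(ii) and \eqref{general} give $\kappa_G(\delta)\le1/(\sqrt2\delta)$. For the lower bound, take $X$ diagonal with smallest entry $X_{11}=\delta$, and apply Lemmas~\ref{lem:margin}(i) and \ref{lem:test}(ii) with $E=\be_1\be_1^T$.

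\medskip\noindent{\bf Other chordal graphs.} The upper bound is Proposition~\ref{prop:chordal}. The graph contains an induced path $\Gamma$ on three vertices, and we mark its ends. A symmetric matrix annihilating $\one$ and $\bt=(1,0,-1)^T$ is a multiple of $(1,-2,1)^T(1,-2,1)$, so it has pattern $\Gamma$ only if it is zero. Thus $\delta(\bb_s)\ge cs^2$. The singular matrix $E=K_s\oplus0$ commutes with $X_s$. Since $\lambda^2e^{-\lambda}\le1$ for $\lambda\ge0$, we have $B(E)=\tr(E^2X_s)\le n$, while $\|E\|_F\ge c/s^2$. Hence $\kappa(\bb_s)\ge c/s^4$, and we take $s^2=C\delta$.

\medskip\noindent{\bf Non-chordal graphs.} The upper bound is \eqref{general}. Let $\Gamma$ be an induced cycle of length $r\ge4$, numbered cyclically, and mark two non-adjacent vertices. On each of the two arcs between them, the increment $t_{i+1}-t_i$ is a nonzero constant. These two constants have opposite signs.

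Let $F\succeq0$ have pattern $\Gamma$ and satisfy $F\one=F\bt=0$. Then $F_{i,i+1}(t_{i+1}-t_i)$ has the same value $a$ on all edges. At an unmarked vertex, $F_{ii}=-2a/(t_{i+1}-t_i)$. Both arcs contain such a vertex, so $a=0$ and $F=0$. Therefore $\delta(\bb_s)\ge cs^2$.

The matrices $E$ with pattern $\Gamma$ form a space of dimension $2r$. With $\bv_1,\bv_2$ as in the proof of Lemma~\ref{lem:laplace}, the equations $E\bv_1=E\bv_2=0$ impose at most $2r-1$ independent conditions, because $\bv_2^TE\bv_1=\bv_1^TE\bv_2$. They have a nonzero solution, whose range lies in the span of the other $r-2$ eigenvectors of $K_s$. So $\bb_s$ is $(c/s^2)$-flat. Take $s^2=C\delta$ and apply Lemma~\ref{lem:test}(iii).
\end{proof}

\subsection{The effect of one hidden entry}

The targets $\bb_s$ have some very small diagonal entries, which might suggest that the difficulty is one of scaling. The following target comes from the correlation matrix with all correlations equal to $\frac12$.

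\begin{theorem}\label{thm:example}
Let $n\ge4$ and $Y:=(I+\one\one^T)/(2n)$. Reveal the diagonal and the first two rows and columns of $Y$. The resulting target has
\[
\kappa(\bb)\le36n^2(1+\log n).
\]
If the entry $Y_{12}=Y_{21}$ is then hidden, the resulting target has, as $n\to\infty$,
\[
\kappa(\bb)\ge n^{(1/16-o(1))n}.
\]
In both cases $1/(2n)\le\delta(\bb)\le\sqrt2/n$.
\end{theorem}

\begin{proof}
The margin estimates follow from Lemma~\ref{lem:margin}. In the first case, the maximal cliques $\{1,2,j\}$ form a clique tree of height one, and Proposition~\ref{prop:chordal} applies.

Consider the second case, in which the constants below are absolute. Let $\bu:=(\be_3+\dots+\be_n)/\sqrt{n-2}$. Since $X\succeq0$,
\[
\lambda_{\max}(X)\ge\bu^TX\bu\ge\frac{(\be_1^TX\bu)^2}{X_{11}}=\frac{n-2}{4n}.
\]
Hence $S(X)\le\log2+(1-\lambda_{\max}(X))\log n\le\frac34\log n+O(1)$. We compare $X$ with
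\[
Y':=\frac1n\Bigl(\ba\ba^T+\frac78\,\mathrm{diag}(0,0,1,\dots,1)\Bigr),\qquad
\ba:=\Bigl(\sqrt2,\sqrt2,\frac1{\sqrt8},\dots,\frac1{\sqrt8}\Bigr)^T.
\]
This matrix has the eigenvalue $7/(8n)$ at least $n-3$ times, and all its eigenvalues lie in $[0,\frac32]$. So $S(Y')\ge\frac78\log n-O(1)$. On the pattern, $Y'-X$ vanishes except for its first two diagonal entries, which equal $1/n$. By uniqueness, $H$ is invariant under the exchange of the indices $1$ and $2$. Inequality \eqref{concave} now gives
\[
\frac2nH_{11}\ge\frac18\log n-O(1).
\]

It remains to show that $\bb$ is $H_{11}$-flat. Since $H_{12}=0$, the vector $\bu_-:=\be_1-\be_2$ is an eigenvector of $H$ with eigenvalue $H_{11}$. The invariant hyperplane $\bu_-^\perp$ contains $\be_1+\be_2$, whose Rayleigh quotient is $H_{11}$. It therefore contains an eigenvector $\bu_+$ with eigenvalue at least $H_{11}$. The nonzero matrix $\bu_-\bu_+^T+\bu_+\bu_-^T$ vanishes at $(1,2)$ and at all $(i,j)$ with $i,j\ge3$, so it belongs to $V$. Lemma~\ref{lem:test}(iii) concludes.
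\end{proof}

\section{Sums of squares}\label{sec:sos}

Let $R_d$ be the space of real forms of degree $d\ge1$ in $N\ge2$ variables, with the inner product of the uniform probability measure on the sphere. An orthonormal basis $\phi$ identifies it with $\R^n$. A Gram matrix of $p\in R_{2d}$ is a matrix $Y\succeq0$ with $p=\phi^TY\phi$, and its trace is $\int p$. We call $p$ \emph{interior} if it has a positive definite Gram matrix. The interior forms make up the interior of the SOS cone.

A linear functional $L$ on $R_{2d}$ has a moment matrix $M_L$, defined by $\langle M_Lu,v\rangle=L(uv)$. We take $V:=\{M_L\}$ and write $\kappa_{N,2d}$ for $\kappa_V$. Targets then correspond to interior forms with $\int p=1$, and $X$ is the Gram matrix of maximal entropy. This is the formulation proposed in the conclusion of \cite{h25}.

\subsection{Three or more variables}

Split the variables as $(w,x)\in\R^2\times\R^{N-2}$ and put $\zeta:=w_1+iw_2$. In this subsection, invariance refers to the rotations of $w$. The monomial $\zeta^j\bar\zeta^lx^\alpha$ has \emph{frequency} $j-l$. Different frequencies are orthogonal, and the moment matrix of an invariant functional preserves frequencies.

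\begin{lemma}\label{lem:rotation}
If $H=M_L$ with $L$ invariant, then the target is $L(|w|^{2d})$-flat.
\end{lemma}

\begin{proof}
The forms of frequencies $\pm d$ in $R_d$ make up the plane $W$ spanned by $\mathrm{Re}\,\zeta^d$ and $\mathrm{Im}\,\zeta^d$. So $H$ acts on $W$ as the scalar $L(|w|^{2d})/\int|w|^{2d}\ge L(|w|^{2d})$. Let $\chi(u)$ be the coefficient of $\zeta^d$ in $u\in R_d$. The real part of the coefficient of $\zeta^{2d}$ is a functional on $R_{2d}$, with moment matrix $(u,v)\mapsto\mathrm{Re}(\chi(u)\chi(v))$. This matrix is nonzero and vanishes on $W^\perp$.
\end{proof}

\begin{proposition}\label{prop:four}
Let $N\ge4$ and $d\ge2$. For all small $\delta$ there is a $(c/\delta)$-flat target of margin at least $\delta$.
\end{proposition}

\begin{proof}
Consider the invariant sums of squares
\[
q:=|x|^{2d}+|w|^{2d},\qquad q':=(|x|^2-|w|^2)^2|x|^{2d-4}.
\]
Both restrict to $|x|^{2d}$ at $w=0$.

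The form $q$ is interior. Indeed, suppose that $M_L\succeq0$ and $L\neq0$. Then $L(u^2)>0$ for some monomial $u$. If $u$ involves two variables, the Cauchy--Schwarz inequality shows that $L(u^2)$ stays positive when one unit of degree is moved from either variable to the other. So $L$ is positive on the $2d$-th power of a variable, and $L(q)>0$.

\medskip\noindent{\bf An entropy gap.}
Let $T_s$ be the operator $u(w,x)\mapsto u(sw,x)$ on $R_d$. For a sum of squares $p$, define
\[
\Sigma_s(p):=\max\{S(T_sYT_s^T):Y\text{ is a Gram matrix of }p\}.
\]
By compactness, $\Sigma_s(p)\to\Sigma_0(p)$ as $s\to0$, and $\Sigma_0$ is upper semicontinuous.

Every form in an SOS decomposition of $q'$ vanishes on the real quadric $|x|=|w|$, so it is divisible by $|x|^2-|w|^2$. Hence $\Sigma_0(q')=S(Y_1)$ for a Gram matrix $Y_1$ of $|x|^{2d}$ whose range consists of multiples of $|x|^2$. Expanding $|x|^{2d}$ into squares of monomials gives another Gram matrix $Y_2$. Its range contains $x_1^d$, which is not such a multiple because $N-2\ge2$. The function $-t\log t$ has infinite slope at zero, so $Y_3:=(1-t)Y_1+tY_2$ has larger entropy than $Y_1$ for small $t>0$.

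The matrix $Y_3$ involves only forms in $x$. Adding the squares of $\mathrm{Re}\,\zeta^d$ and $\mathrm{Im}\,\zeta^d$, which $T_0$ annihilates, we obtain $\Sigma_0(q)\ge S(Y_3)>\Sigma_0(q')$. We can thus fix $\tau\in(0,1)$ such that the interior form $p:=(1-\tau)q'+\tau q$ satisfies $\Sigma_0(p)<\Sigma_0(q)$.

\medskip\noindent{\bf The targets.}
For $0<s\le1$, put $p_s:=p(sw,x)$, $q_s:=q(sw,x)$ and $z_s:=\int p_s\in[c,1]$. Our target is $p_s/z_s$. The Gram matrices of $p_s$ are the matrices $T_sYT_s^T$, where $Y$ is a Gram matrix of $p$. Since $p$ is interior and $\|T_s^{-1}\|\le Cs^{-d}$, the margin is at least $cs^{2d}$.

The Gram matrix of $p_s$ with maximal entropy is $z_sX$. Write $M_L:=-\log(z_sX)=H-(\log z_s)I\succ0$. By uniqueness, $L$ is invariant. Let
\[
a_j:=s^{2j}L(|w|^{2j}|x|^{2d-2j})>0,\qquad j=0,\dots,d.
\]
For small $s$, inequality \eqref{concave} gives
\[
(1-\tau)(a_d+2a_1-a_2)=L(q_s-p_s)\ge\Sigma_s(q)-\Sigma_s(p)\ge c.
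\]
Also $\tau a_0\le L(p_s)=-\tr(z_sX\log(z_sX))\le n$.

For $0<j<d$ and all real $t$, the functional $L$ is nonnegative on the sum of squares $(|x|^2+t|w|^2)^2|w|^{2j-2}|x|^{2d-2j-2}$. Hence $a_j^2\le a_{j-1}a_{j+1}$, which implies $a_1\le a_0^{1-1/d}a_d^{1/d}$. Together these inequalities force $a_d\ge c$, that is, $L(|w|^{2d})\ge cs^{-2d}$. Since $\log z_s$ is bounded, Lemma~\ref{lem:rotation} shows that the target is $(cs^{-2d})$-flat for small $s$. Take $s^{2d}=C\delta$.
\end{proof}

\begin{proposition}\label{prop:three}
Let $N=3$ and $d\ge2$. For all small $\delta$ there is a $(c/\sqrt\delta)$-flat target of margin at least $\delta$.
\end{proposition}

\begin{proof}
Now $x$ is a single variable. Let $L_j(p)$ be the coefficient of $|w|^{2d-2j}x^{2j}$ in the average of $p$ over rotations, and let $M_j:=M_{L_j}$. The functional $L_0$ is the mean over the equator $x=0$. So $M_0\succeq0$, and its kernel is $U:=xR_{d-1}$.

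The matrix $M_2$ does not preserve $U$. To see this, note that the complex forms of frequency $d-2$ are spanned by $u_1:=\zeta^{d-2}|w|^2$ and $u_2:=\zeta^{d-2}x^2$. We have $M_2u_1=0$ and $M_2u_2\ne0$. If $M_2$ preserved $U$, then $u_2$ would be an eigenvector with a nonzero eigenvalue, hence orthogonal to $u_1$. But $u_1\bar u_2=|w|^{2d-2}x^2$ has positive integral.

Let $X_\Lambda:=\exp_1(-\Lambda M_0-M_2)$, with target $p_\Lambda:=\phi^TX_\Lambda\phi$. Let $\Pi$ be the orthogonal projector onto $U$. First-order perturbation theory for $M_0+M_2/\Lambda$ \cite[Chapter II]{kato} gives
\[
\exp(-\Lambda M_0-M_2)\to\Pi\exp(-\Pi M_2\Pi)\qquad(\Lambda\to\infty).
\]
So $X_\Lambda$ converges to a matrix $X_\infty$ with range $U$, and the logarithm of the normalizing trace stays bounded. By Lemma~\ref{lem:rotation}, the target is $(\Lambda-C)$-flat.

To estimate its margin, let $\eta:=L_0(p_\Lambda)=\tr(M_0X_\Lambda)$, which tends to zero. Since $X_\Lambda$ commutes with $\Lambda M_0+M_2$,
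\[
\Lambda(M_0X_\Lambda-X_\Lambda M_0)\to X_\infty M_2-M_2X_\infty.
\]
The limit is nonzero because $M_2$ does not preserve $U$. As $\|M_0X_\Lambda\|_F^2\le\|M_0\|\eta$, we get $\eta\ge c/\Lambda^2$ for large $\Lambda$. The form $p_\Lambda$ is invariant, so it can be written
\[
p_\Lambda=\eta(|w|^2+x^2)^d+x^2q_\Lambda.
\]
The limit of $q_\Lambda$ is interior in $R_{2d-2}$, since $X_\infty$ has range $xR_{d-1}$. For large $\Lambda$ the form $q_\Lambda$ is therefore a sum of squares, and $p_\Lambda$ has a Gram matrix $Y\succeq c\eta I$. The margin is at least $c/\Lambda^2$, and we take $\Lambda=c/\sqrt\delta$.
\end{proof}

\subsection{Binary forms}

The flat direction in Lemma~\ref{lem:rotation} comes from the complex point $(1,i,0,\dots,0)$, at which all the squares in the decomposition are exponentially small. We now show that in two variables maximal entropy excludes such a point.

Let $N=2$, so that $n=d+1$. At $(\cos\theta,\sin\theta)$, a complex form of degree $d$ equals $e^{-id\theta}v(z)$, where $z=e^{2i\theta}$ and $v$ is a polynomial of degree at most $d$. This identification is an isometry. Real forms correspond to polynomials with $v=z^d\bar v$ on the unit circle. A functional is given by $L(p)=\int\varphi p$, where $\varphi$ is a real trigonometric polynomial with frequencies in $[-d,d]$. Then $M_L$ is the Toeplitz matrix mapping $v$ to the part of $\varphi v$ with frequencies in $[0,d]$. Integrals and norms of functions refer to the uniform probability measure on the circle.

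Fix a target $p$ of margin $\delta$, and put $\mu:=1+\|H\|$. Write $X=\sum_{i=1}^ng_ig_i^*$, where the polynomials $g_i$ correspond to real forms, and let $g:=(g_1,\dots,g_n)$. Lemma~\ref{lem:margin}(ii), applied to evaluation at a real point, gives
\begin{equation}\label{pbounds}
n\delta/\sqrt2\le p=|g|^2\le n\qquad\text{on the unit circle.}
\end{equation}
In particular $n\le\sqrt2/\delta$, since $\int p=1$.

The next proof reflects a zero across the circle, as in spectral factorization. Identity \eqref{dirichlet} is the simplest case of Carleson's formula for the Dirichlet integral \cite{c60}.

\begin{lemma}[No approximate common zero]\label{lem:zero}
For $|a|<1$ it holds that $\delta^2/(128\mu)\le|g(a)|^2\le n$.
\end{lemma}

\begin{proof}
Let $u$ be the polynomial $\sum_{j=0}^d\bar a^jz^j$ divided by its norm, and let $\rho:=u^*Xu\le1$. Then $\rho\le|g(a)|^2\le n\rho$. The matrix $\Pi:=I-uu^*$ projects onto the polynomials vanishing at $a$. On these, division by the Blaschke factor $(z-a)/(1-\bar az)$ preserves both the degree bound and the modulus on the circle. Extend this isometry to a unitary matrix $W$, and define
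\[
X_1:=\Pi X\Pi+\rho uu^*,\qquad X_2:=WX_1W^*.
\]

\medskip\noindent{\bf Both matrices are close to $X$.}
The matrix $X_1$ is the average of $X$ and its conjugate by $I-2uu^*$, so $S(X_2)=S(X_1)\ge S(X)$. If $v(a)=0$, then $|Wv|=|v|$ on the circle, hence $\langle HWv,Wv\rangle=\langle Hv,v\rangle$. Using $HX\succeq0$, we get for $j=1,2$
\begin{align*}
\tr(HX_j)&\le\tr(H\Pi X\Pi)+\rho\|H\|\\
&=\tr(HX)-2u^*HXu+\rho\,u^*Hu+\rho\|H\|\le S(X)+2\rho\mu.
\end{align*}
The quantum Pinsker inequality \cite[Chapter 5]{w18} states that $\frac12\|X_j-X\|_1^2\le\tr(HX_j)-S(X_j)$. Therefore $\|X_j-X\|_1\le2\sqrt{\rho\mu}$.

\medskip\noindent{\bf They are far from each other.}
Let $D:=z\,d/dz$. Let $T$ be the Toeplitz matrix of the Poisson kernel $(1-|a|^2)/|z-a|^2$, which has integral one. Both matrices lie between $0$ and $nI$. On the circle, the Poisson kernel is $z$ times the logarithmic derivative of the Blaschke factor. The product rule thus gives
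\begin{equation}\label{dirichlet}
\langle Dv,v\rangle-\langle DWv,Wv\rangle=\langle Tv,v\rangle\qquad\text{if }v(a)=0.
\end{equation}
It follows that $\tr(D(X_1-X_2))\ge\tr(TX_1)-2n\rho$. By \eqref{pbounds},
\[
\frac{n\delta}{\sqrt2}\le\tr(TX)\le n\|X-X_1\|_1+2n\rho+n\|X_1-X_2\|_1\le8n\sqrt{\rho\mu}.
\]
So $\rho\ge\delta^2/(128\mu)$.
\end{proof}

We use the corona theorem in the following form, which is contained in Treil and Wick \cite[Theorem 0.1]{tw05}. Let $F=(F_1,\dots,F_n)$ be analytic in the unit disk, with $\gamma\le|F|^2\le1$ and $0<\gamma\le1/e$. Then there is a bounded analytic vector function $\nu$ with
\[
\nu\cdot F:=\sum_i\nu_iF_i=1,\qquad |\nu|\le10\gamma^{-1}\log\gamma^{-1}.
\]

\begin{proposition}\label{prop:binary}
There is an absolute constant $C$ such that $\kappa(\bb)\le C\delta(\bb)^{-11}$ for all targets in two variables, of any degree.
\end{proposition}

\begin{proof}
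Let $\gamma:=\delta^2/(128n\mu)$, $M:=10\gamma^{-1}\log\gamma^{-1}$ and $\eta:=\delta/\sqrt2$. By Lemma~\ref{lem:zero}, the corona theorem applies to $g/\sqrt n$. After rescaling, it gives an analytic $\nu$ with $\nu\cdot g=1$ and $|\nu|\le M/\sqrt n$.

Let $E\in V$ have symbol $\varphi$, so that $\|E\|_F\le\sqrt n\|\varphi\|$. Put $r_i:=Eg_i$ and $R^2:=\sum_i\|r_i\|^2=\tr(EXE)$. Let $\sigma_i$ be the part of $\varphi g_i$ with frequencies above $d$. Since $\varphi$ is real and $g_i=z^d\bar g_i$,
\begin{equation}\label{split}
\varphi g_i=z^d\bar\sigma_i+r_i+\sigma_i.
\end{equation}
Insert this in $g_j(\varphi g_i)-g_i(\varphi g_j)=0$ and keep the frequencies above $d$. The terms in $\bar\sigma$ disappear and those in $\sigma$ are unchanged, so
\[
\|g_j\sigma_i-g_i\sigma_j\|\le\|g_jr_i-g_ir_j\|.
\]
Define $\psi:=\bar g\cdot\sigma/p$ on the circle. By Lagrange's identity and \eqref{pbounds},
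\[
n\eta\|\sigma-\psi g\|^2\le\int p\,|\sigma-\psi g|^2=\sum_{i<j}\|g_j\sigma_i-g_i\sigma_j\|^2\le nR^2.
\]
Now $\psi=\nu\cdot\sigma-\nu\cdot(\sigma-\psi g)$, and $\nu\cdot\sigma$ has only frequencies above $d$. The part of $\psi$ with frequencies in $[-d,d]$ therefore has norm at most $MR/\sqrt{n\eta}$. The same is true of $\bar\psi$.

Multiplying \eqref{split} by $\bar g_i/p$ and summing gives $\varphi=\bar\psi+\bar g\cdot r/p+\psi$. Projecting onto the frequencies in $[-d,d]$, we obtain $\|\varphi\|\le(2M+1)R/\sqrt{n\eta}$. Thus $\|E\|_F^2\le9M^2R^2/\eta$. By \eqref{logmean} and Lemma~\ref{lem:test}(i),
\[
\kappa(\bb)\le\frac{9M^2\mu}{2\eta}.
\]
Finally $n\le\sqrt2/\delta$, and $\mu=O(\delta^{-1}\log(2/\delta))$ by \eqref{general}. The right-hand side is $O(\delta^{-10}\log^5(2/\delta))$, with absolute constants.
\end{proof}

\begin{theorem}[classification of forms]\label{thm:sos}
Fix $N\ge2$ and $d\ge1$, with a basis orthonormal on the sphere. Then $\kappa_{N,2d}(\delta)$ is bounded by a polynomial in $1/\delta$ if and only if $N=2$ or $d=1$. More precisely, as $\delta\to0$:
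\begin{enumerate}
\item[(i)] $\kappa_{N,2}(\delta)=\Theta(1/\delta)$;
\item[(ii)] $\kappa_{2,2d}(\delta)\le C\delta^{-11}$ with $C$ absolute;
\item[(iii)] $\exp(c/\sqrt\delta)\le\kappa_{3,2d}(\delta)\le\exp(C/\delta)$ if $d\ge2$;
\item[(iv)] $\kappa_{N,2d}(\delta)=\exp\Theta(1/\delta)$ if $N\ge4$ and $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=1$ we have $V=\S^n$, which is the complete graph in Theorem~\ref{thm:mc}. Item (ii) is Proposition~\ref{prop:binary}. Items (iii) and (iv) follow from Propositions~\ref{prop:three} and \ref{prop:four}, Lemma~\ref{lem:test}(iii) and \eqref{general}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Although $\kappa$ is defined at the minimizer, it controls the whole run of the gradient method of \cite{h25},
\begin{equation}\label{gradient}
\by_0=0,\qquad\by_{k+1}=\by_k-2\nabla f(\by_k).
\end{equation}
We use the following facts from \cite[Sections 6 and 7]{h25}. The values lie in $[0,\log n]$ and satisfy $f(\by_{k+1})\le f(\by_k)-\|\nabla f(\by_k)\|^2$. The residual $\|\nabla f(\by_k)\|$ is non-increasing and at most $\sqrt{\log n/(k+1)}$. If $\delta(\bb)\ge\delta$, then $f$ is $n^{-1-\sqrt2/\delta}$-strongly convex on $\{f\le\log n\}$.

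\begin{theorem}[iteration complexity]\label{thm:gradient}
(i) For any $V$, any target of margin at least $\delta$ and any $0<\epsilon\le\frac12$, the residual of \eqref{gradient} is at most $\epsilon$ as soon as
\[
k\ge\Bigl\lceil\frac{4\log n}{\delta^2}\Bigr\rceil+\kappa_V(\delta/2)\log\frac{\log n}{\epsilon^2}.
\]

(ii) Fix a non-chordal pattern, or a space of forms as in Section~\ref{sec:sos} with $N\ge3$ and $d\ge2$. Let $\theta=\frac12$ for ternary forms and $\theta=1$ otherwise. For all small $\delta$, there is a target of margin at least $\delta$ on which \eqref{gradient} needs at least $\exp(c\delta^{-\theta})$ iterations to reach the residual $\epsilon=\frac14n^{-1-\sqrt2/\delta}$.
\end{theorem}

\begin{proof}
(i) Let $\Phi$ be the convex conjugate of $\by\mapsto\log\tr\exp A(\by)$. Its gradient at a target is the corresponding minimizer, and its Hessian is the inverse of $\nabla^2f$ at that minimizer. With $K:=\kappa_V(\delta/2)\ge1$, we thus have $\nabla^2\Phi\preceq2KI$ on the ball of radius $\delta/2$ around $\bb$. For $k\ge4\delta^{-2}\log n$, the point $\bb_k:=\bb+\nabla f(\by_k)$ lies in this ball, and $\nabla\Phi(\bb_k)=\by_k$. Hence
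\[
f(\by_k)-f(\by^*)=\Phi(\bb)-\Phi(\bb_k)-\by_k^T(\bb-\bb_k)\le K\|\nabla f(\by_k)\|^2.
\]
By the descent inequality, each further step multiplies this gap by at most $1-1/K$. The gap is at most $\log n$ and it bounds $\|\nabla f(\by_k)\|^2$ from above, which proves (i).

(ii) By Theorem~\ref{thm:mc} and Propositions~\ref{prop:four} and \ref{prop:three}, there is a $\Lambda$-flat target $\bb$ of margin at least $2\delta$, with $\Lambda\ge c\delta^{-\theta}$. Scale the corresponding matrix $E$ so that its traceless part has unit norm. Then $\|E\|_F\le\sqrt n$, as in the proof of Lemma~\ref{lem:test}. Put $\bb':=\mathcal A(\exp_1(-H-E))$. The minimizers for $\bb$ and $\bb'$ are at distance one.

The matrices $e^{-H}$ and $e^{-H-E}$ agree on the eigenspaces of $H$ with eigenvalues below $\Lambda$. On the orthogonal complement both have norm at most $e^{\sqrt n-\Lambda}$. Therefore $\|\bb-\bb'\|\le Ce^{-\Lambda}$, and $\delta(\bb')\ge\delta$ for small $\delta$.

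Since $0\preceq\nabla^2f\preceq\frac12I$, a gradient step is nonexpansive. The iterates for the two targets thus satisfy $\|\by_k-\by'_k\|\le2k\|\bb-\bb'\|$. If both residuals are at most $\epsilon$ at step $k$, strong convexity places each iterate within $\frac14$ of its minimizer. Then $2k\|\bb-\bb'\|\ge\frac12$, so $k\ge ce^\Lambda$. Residuals are non-increasing, so one of the two targets needs this many iterations.
\end{proof}

In (ii) we have $\log(1/\epsilon)=O(1/\delta)$. For a fixed pattern or space of forms, method \eqref{gradient} therefore has an iteration bound polynomial in $1/\delta$ and $\log(1/\epsilon)$ if and only if the pattern is chordal, or the forms are binary or quadratic.

\section{Conclusion}

We have found exactly which completion patterns, and which spaces of forms normalized on the sphere, allow the exponential curvature bound of \cite{h25} to be replaced by a polynomial one. For completion the answer is chordality. For forms it is Hilbert's list of cases in which nonnegativity implies SOS, with the ternary quartics removed.

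A random pattern of fixed density in $(0,1)$ contains an induced four-cycle with probability tending to one. The good behavior of the completion experiments in \cite{h25} is therefore a property of their targets, and it cannot be derived from the pattern and the margin alone. It would be useful to have a condition on the target that explains it.

Three questions remain open. For ternary forms, the order of $\log\kappa$ is known only to lie between $\delta^{-1/2}$ and $\delta^{-1}$. For binary forms we have not tried to optimize the exponent $11$, and the chordal case suggests asking whether $2$ suffices. Finally, our lower bounds do not cover pre-conditioners that adapt to the target, such as a basis of $R_d$ chosen as a function of $p$.

\end{document}
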